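# ON THE CHOICE OF GRID FOR APPROXIMATING SMOOTH CURVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex curve of class $C^3$ and positive curvature is placed at random on a lattice with $n^2$ vertices per unit area, and is approximated by the convex hull of the vertices that it encloses. We ask how the error depends on the shape of the lattice. The expected $L^1$ error has a leading term of order $n^{-4/3}$, which is the same for all lattices and is about 46% larger than for uniformly random points. It is followed by a term of order $n^{-3/2}$, proportional to a value of the Epstein zeta function of the lattice, and a remainder $O(n^{-5/3+\varepsilon})$. In $L^p$ with $p>3/2$, the zeta function already governs the leading term. In both cases the hexagonal lattice outperforms any other given lattice for all sufficiently large $n$.

*Key words and phrases.* Convex hull, digital image, Epstein zeta function, hexagonal grid, $L^p$ metric, Poincaré series.

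## 1. Introduction.

### 1.1. *Comparing grids.*

Suppose a region with a smooth boundary is laid over a regular grid, and each vertex is colored black or white according as it falls inside or outside. Two instruments have the same number of vertices per unit area, but one uses a square grid and the other a hexagonal grid. Which gives the better approximation to the boundary?

Hall and Raimondo (1998) obtained the $L^1$ rate $(n^{-1}\log n)^{4/3}$ for local linear approximation of a curve without inflections, on a square grid of edge width $n^{-1}$. They set the hexagonal grid aside, on the ground that it leads to almost the same bounds. That is so for rates of convergence, but it leaves open how grids should be ranked. We shall see that in $L^1$ even the exact leading constant does not rank them.

A closed curve without inflections is convex, and it has a natural piecewise linear approximant that needs no bandwidth: the convex hull of the black vertices. The order of its error is known. See Balog and Bárány (1991) and Bárány and Larman (1998) for discs and balls. For a randomly placed square grid, Bárány and Matoušek (2005) showed that the expected missed area is of order $n^{-4/3}$, and Ngoc and Reitzner (2020) found the order of the error in mean width. Balog and Deshouillers (1999) obtained a limiting constant for the number of corners of the hull, in the case of discs and after averaging over the radius. We know of no earlier second-order term for the missed area, or comparison of lattices by this criterion.

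### 1.2. *Summary of results.*

We treat noiseless data, a uniformly random position and orientation of the grid, and convex $C^3$ curves of positive curvature. Theorem 2.1 gives two terms of the expected missed area, with constants in closed form. Only the second term depends on the lattice $\Lambda$, and it does so through the Epstein zeta value $Z_\Lambda(3/2)$. Theorem 2.2 shows that for $p>3/2$ the expected integral of the $p$th power of the error is asymptotic to a multiple of $Z_\Lambda(p+\frac12)\,n^{-p-1/2}$.

In both formulas the curve and the lattice enter as separate factors. Hence one lattice is best for all such curves, and by a theorem of Montgomery (1988) it is the hexagonal one. This is Theorem 2.3.

### 1.3. *Role of rational slopes.*

Hall and Raimondo emphasized that approximation is poor where the tangent has rational slope. These places are what distinguish one grid from another. Near a tangent parallel to a short lattice vector $v$, the error is of size $(n|v|)^{-1}$ along an arc of length $(n|v|)^{-1/2}$. This suggests a total proportional to $\sum |v|^{-p-1/2}$. For $p>3/2$ the series converges, and the suggestion is correct. For $p=1$ it diverges, and the main term comes from vectors of length about $n^{1/3}$, which carry no trace of the lattice. The series survives in the second term, through its analytic continuation.

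The proof for $p=1$ reduces the error to a sum over the triangles of unit lattice area, and continues the associated Dirichlet series past poles at $2/3$ and $1/2$. Related series are known. Romik (2017) found the same two poles in $\sum\{jk(j+k)\}^{-s}$. Kalinin, Lupercio and Shkolnikov (2026) showed that the tropical zeta function of a smooth convex region has a pole at $2/3$ whose residue is a multiple of the affine perimeter; see also arXiv:2612.20503 for periodic curves. Our continuation uses the resolvent method of Goldfeld and Sarnak (1983). The quantities $\kappa_v$ to which we apply it were studied with Poincaré series by Risager and Rudnick (2009). Epstein's function arises in a different grid problem, the variance of the number of enclosed vertices, in Kendall and Rankin (1953).

## 2. Approximation using a randomly placed grid.

Let $\mathscr K$ be a compact convex set whose boundary $\mathscr C$ is of class $C^3$ and has everywhere positive curvature. Write $\rho(\theta)$ for the radius of curvature at the point where the anticlockwise tangent has direction $\theta$, and put

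$$J_a=\int_0^{2\pi}\rho(\theta)^a\,d\theta .$$

Thus $J_{2/3}$ is the affine perimeter of $\mathscr K$.

Let $\Lambda$ be a planar lattice whose fundamental cell has unit area. The grid is $n^{-1}R(\Lambda+\xi)$, where $R$ is a uniformly distributed rotation and $\xi$ is independent of $R$ and uniform on a cell. Let $\hat{\mathscr K}$ be the convex hull of the vertices in $\mathscr K$. We measure error by

$$A_n=\operatorname{area}(\mathscr K\setminus\hat{\mathscr K}),\qquad D_{n,p}=\int_{\partial\hat{\mathscr K}}\operatorname{dist}(z,\mathscr C)^p\,|dz| .$$

The Epstein zeta function is $Z_\Lambda(s)=\sum_{v\in\Lambda\setminus\{0\}}|v|^{-s}$, for $\operatorname{Re}s>2$. With $\Theta_\Lambda(t)=\sum_{v\in\Lambda}e^{-\pi t|v|^2}$, it is continued by the classical formula

$$\pi^{-s/2}\,\Gamma(s/2)\,Z_\Lambda(s)=\frac2{s-2}-\frac2s+\int_1^\infty\{\Theta_\Lambda(t)-1\}\,(t^{s/2}+t^{1-s/2})\,\frac{dt}t. \tag{2.1}$$

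Below, $B$ is the beta function and $\zeta$ is Riemann's zeta function.

**THEOREM 2.1.** *For each $\varepsilon>0$, as $n\to\infty$,*

$$E(A_n)=c_1J_{2/3}\,n^{-4/3}+c_2J_{1/2}\,Z_\Lambda(\tfrac32)\,n^{-3/2}+O(n^{-5/3+\varepsilon}), \tag{2.2}$$

*where*

$$c_1=\frac{27\cdot2^{2/3}}{20\pi^2}\,B(\tfrac13,\tfrac13)\approx1.1508,\qquad c_2=\frac{\sqrt2}{3\pi\,\zeta(3/2)}\approx0.0574 .$$

*The implied constant depends on $\mathscr K$, $\Lambda$ and $\varepsilon$.*

REMARK 2.1. *Regular versus random vertices.* For independent uniform points in $\mathscr K$, of the same density $n^2$, Rényi and Sulanke (1964) showed that the expected missed area is asymptotic to $(2/3)^{1/3}\Gamma(5/3)J_{2/3}\,n^{-4/3}$. Their constant is about $0.7886$. Every lattice is therefore asymptotically worse than a random array, by the same factor of about $1.459$.

REMARK 2.2. *Size of the second term.* The two terms in (2.2) differ in order only by $n^{1/6}$. For the unit circle and the square grid they are approximately $7.23\,n^{-4/3}$ and $-3.64\,n^{-3/2}$. At $n=1000$ the second is still 16% of the first.

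Next we consider metrics that give more weight to large errors.

**THEOREM 2.2.** *For each $p>3/2$, as $n\to\infty$,*

$$n^{p+1/2}E(D_{n,p})\to c(p)\,J_{1/2}\,Z_\Lambda(p+\tfrac12),$$

*where*

$$c(p)=\frac{2\sqrt2\,B(p+1,p+1)}{\pi(2p+3)\,\zeta(p+\frac12)}\Big(4^p+\frac1{2p-1}\Big).$$

REMARK 2.3. *Relation between the two theorems.* The formula for $c(p)$ gives $c(1)=c_2$. Thus the second term of (2.2) is the continuation to $p=1$ of the leading term in Theorem 2.2, although the two are derived by different methods.

Let $\Lambda_0$ be the hexagonal (that is, equilateral triangular) lattice with unit cell area.

**THEOREM 2.3.** *If $\Lambda$ is not a rotation of $\Lambda_0$, then*

$$n^{3/2}\big[E\{A_n(\Lambda)\}-E\{A_n(\Lambda_0)\}\big]\to c_2J_{1/2}\big\{Z_\Lambda(\tfrac32)-Z_{\Lambda_0}(\tfrac32)\big\}>0,$$

*and for each $p>3/2$,*

$$\frac{E\{D_{n,p}(\Lambda)\}}{E\{D_{n,p}(\Lambda_0)\}}\to\frac{Z_\Lambda(p+\frac12)}{Z_{\Lambda_0}(p+\frac12)}>1 .$$

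Theorem 2.3 follows from Theorems 2.1 and 2.2. Indeed, Montgomery (1988) proved that $\Theta_\Lambda(t)>\Theta_{\Lambda_0}(t)$ for all $t>0$ and all such $\Lambda$. By (2.1), $Z_\Lambda(s)>Z_{\Lambda_0}(s)$ for every positive $s\ne2$.

REMARK 2.4. *Square versus hexagonal.* The margin is small. The values of $Z_\Lambda(3/2)$ are about $-10.078$ for the square lattice and $-10.118$ for the hexagonal. The values of $Z_\Lambda(5/2)$ are about $15.238$ and $15.138$, so in mean square the hexagonal grid gains about 0.7%. As $p\to\infty$, the $p$th root of the limiting ratio tends to $(2/\sqrt3)^{1/2}\approx1.075$.

REMARK 2.5. *Scope.* The theorems concern the hull, and make no assertion about other approximants or about a fixed position of the grid. We do not treat $1<p\le3/2$ or $p<1$, or periodic arrays that are not lattices.

## 3. Technical arguments.

Magnify the plane by the factor $n$, and put $K=n\mathscr K$ and $P=n\hat{\mathscr K}$. Throughout, $n$ is large and $C$ denotes positive constants depending only on $\mathscr K$, $\Lambda$, $p$ and $\varepsilon$. We write $E'$ for expectation conditional on $R$, and identify each $v\in\Lambda$ with $Rv$. All bounds are uniform in $R$. Sums over $v$ or $w$ extend over primitive lattice vectors, $v\wedge w$ is the determinant, and $\|x\|$ is the distance from $x$ to $\mathbb Z$.

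Fix a primitive $v$. As $w$ runs through the solutions of $v\wedge w=1$, the number

$$x=\langle v,w\rangle/|v|^2$$

runs through a coset $\kappa_v+\mathbb Z$, which does not depend on $R$. Let $\rho_v$ be the value of $\rho$ in the direction of $v$, and put $\nu_v=2n\rho_v|v|^{-3}$.

A *$v$-step* is a segment $[V,V+v]$ of $\partial P$, where $V$ is a grid vertex and $P$ lies to the left of the segment. Let $N_v$ be the number of $v$-steps.

### PROOF OF THEOREM 2.1.

The number of vertices on $\partial P$ is $\sum_vN_v$. If $N$ is the number of black vertices, Pick's theorem gives $\operatorname{area}(P)=N-\frac12\sum_vN_v-1$. Since $E'(N)=\operatorname{area}(K)$,

$$n^2E'(A_n)=1+\tfrac12\sum_vE'(N_v). \tag{3.1}$$

Define $\phi(r)=r/2$ for $0<r\le1$ and $\phi(r)=1-(2r)^{-1}$ for $r\ge1$. Put

$$M(\nu,\kappa)=\frac12\sum_{x\in\kappa+\mathbb Z}\operatorname{sgn}\{x(x+1)\}\,\phi\Big(\frac{\nu}{|x(x+1)|}\Big), \tag{3.2}$$

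omitting terms with $x(x+1)=0$. This function is continuous, and the substitution $x\mapsto-1-x$ shows that it is even in $\kappa$.

**LEMMA 3.1.** (i) *We have $E'(N_v)\le C\min(\nu_v,\nu_v^{1/2})$. Each point of a $v$-step is within $C(1+\nu_v^{-1})/|v|$ of $\partial K$.*

(ii) *If $\nu_v<1$ and either $E'(N_v)$ or $M(\nu_v,\kappa_v)$ is nonzero, there is a $w$ with $v\wedge w=1$ and $|w|\le Cn|v|^{-2}$.*

(iii) $\sum_v|E'(N_v)-M(\nu_v,\kappa_v)|\le C\log n$.

PROOF. Write $q=|v|$ and $\nu=\nu_v$. The vertices lie in rows parallel to $v$. We claim that $[V,V+v]$ is a $v$-step if and only if both its ends are black and the next row to its right has no black vertex.

Necessity is clear. For sufficiency, suppose a black vertex lies $j\ge1$ rows to the right. Together with $V$ and $V+v$ it spans a triangle in $K$. In lattice coordinates, this triangle meets the next row in an interval $[i/j,(i+j-1)/j]$ with $i\in\mathbb Z$. That interval contains an integer, which is a contradiction.

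Take as origin the point of $\partial K$ where the anticlockwise tangent has direction $v$. Measure $X$ along $v$ in units of $q$, and $Y$ along the inward normal in units of $q^{-1}$. These coordinates preserve area. Rows are one unit apart, as are the vertices in each row.

A disc of bounded radius, touching $\partial K$ internally at the origin, contains a vertex. Hence every $v$-step has $Y\le Cq$, and lies within Euclidean distance $Cn^{1/2}$ of the origin. In particular $N_v=0$ unless $q\le Cn^{1/2}$. Within such distances, Taylor's theorem gives the equation of $\partial K$ as

$$\nu Y=X^2+\omega(X),\qquad|\omega(X)|\le Cq|X|^3/n\le Cn^{-1/2}X^2. \tag{3.3}$$

Let $\kappa\in[0,1)$ be congruent to $-\kappa_v$. Then $E'(N_v)$ is the area of the set $\mathscr S$ of points $(X,Y)$ such that

$$(X,Y)\in K,\qquad(X+1,Y)\in K,\qquad(X+x,Y-1)\notin K\quad\text{for all }x\in\kappa+\mathbb Z .$$

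First suppose that $K$ is replaced by the parabolic region $\nu Y\ge X^2$. The three conditions become

$$\max\{X^2,(X+1)^2\}\le\nu Y<\nu+\|X+\kappa\|^2 .$$

The resulting set has area $\nu^{-1}\int(\nu-F)_+\,dX$, where

$$F(X)=\max\{X^2,(X+1)^2\}-\|X+\kappa\|^2=\max(0,2X+1)-\min_{x\in\kappa+\mathbb Z}(2xX+x^2).$$

The function $F$ is convex and piecewise linear. Its minimum is $\kappa(1-\kappa)$, and $F(X)\ge(X+\frac12)^2+|X+\frac12|$. Thus

$$|\{F<r\}|\le2\min(r,r^{1/2}),\qquad\{F<r\}=\emptyset\ \text{ if }r\le\kappa(1-\kappa). \tag{3.4}$$

For $\kappa\ne0$ the corners of $F$ are indexed by $x\in\kappa+\mathbb Z$. They lie at $X=-x-\frac12$ if $x>0$, at $X=-\frac12$ if $-1<x<0$, and at $X=-x-\frac32$ if $x<-1$. In each case the height is $|x(x+1)|$, and the slopes to the left and right are $s_-=-2(x+1)$ and $s_+=-2x$. As $\nu$ passes the height of a corner, the second derivative of $\nu\mapsto\int(\nu-F)_+$ jumps by $s_+^{-1}-s_-^{-1}$. Therefore

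$$\frac1\nu\int(\nu-F)_+\,dX=-\sum_{x\in\kappa+\mathbb Z}\frac{\{\nu-|x(x+1)|\}_+^2}{4\nu\,x(x+1)}=M(\nu,\kappa). \tag{3.5}$$

The last equality uses $\phi(r)-r/2=-(r-1)_+^2/(2r)$ and the telescoping sum $\sum_x\{x(x+1)\}^{-1}=0$. The identity between the outer members extends to $\kappa=0$ by continuity.

By (3.4), $M(\nu,\kappa)\ne0$ implies $\|\kappa\|\le2\nu$. There is a $w$ with $v\wedge w=1$ and

$$|w|\le q\|\kappa\|+q^{-1}. \tag{3.6}$$

Since $|w|$ is bounded below, $M$ also vanishes unless $q\le Cn^{1/2}$. We assume this inequality from now on.

Return to $K$. On $\mathscr S$, the chord of $K$ at height $Y-1$ has length less than 1. By (3.3), $\mathscr S$ lies in a band $0\le\nu Y\le C(1+\nu)$, and so does its parabolic counterpart. This proves the second assertion in (i).

Within the band, $K$ lies between the two regions $\nu Y\ge X^2\pm\delta$, where

$$\delta=Cq(1+\nu)^{3/2}/n\le C\nu .$$

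Hence $E'(N_v)$ lies between the two numbers $\nu^{-1}\int(\nu\pm2\delta-F)_+\,dX$. By (3.4) this completes (i). It also shows that $E'(N_v)=0$ unless $\|\kappa\|\le C\nu$, so that (ii) follows from (3.6). Finally it gives

$$|E'(N_v)-M(\nu,\kappa_v)|\le C\delta\,\nu^{-1}\min(\nu,\nu^{1/2}).$$

If $\nu\ge1$ the right side is at most $Cq^{-2}$, and these terms sum to $O(\log n)$. If $\nu<1$ it is at most $Cq/n$, and we need consider only those $v$ covered by (ii). Say that such a $v$ is *attached* to the corresponding $w$. Then

$$C^{-1}n^{1/3}\le|v|\le C(n/|w|)^{1/2},\qquad|w|\le Cn^{1/3}. \tag{3.7}$$

The solutions $v$ of $v\wedge w=1$ are spaced $|w|$ apart on a line. So at most $Cn^{1/2}|w|^{-3/2}$ vectors are attached to $w$, and together they contribute at most $C|w|^{-2}$. Summing over $|w|\le Cn^{1/3}$ proves (iii). □

Under $R$ the direction of each $v$ is uniform, while $|v|$ and $\kappa_v$ are unchanged. Hence, by (3.1),

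$$n^2E(A_n)=\frac1{4\pi}\int_0^{2\pi}S\{2n\rho(\theta)\}\,d\theta+O(\log n),\qquad S(T)=\sum_vM(T|v|^{-3},\kappa_v). \tag{3.8}$$

The terms of (3.2) are not smooth at $x=0$ and $x=-1$. We remove this difficulty by cancellation among the three sides of a lattice triangle. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,\frac12]$ and satisfies $\chi(u)+\chi(1/u)=1$ for $u>0$.

**LEMMA 3.2.** *Uniformly in $T>0$,*

$$S(T)=\frac12\sum_v\sum_\pm\ \sum_{u\in\pm\kappa_v+\mathbb Z}\chi(u)\,\phi\Big(\frac T{|v|^3u(u+1)}\Big)+O(1). \tag{3.9}$$

PROOF. Both $2S(T)$ and the triple sum in (3.9) are sums over pairs $(v,w)$ with $v\wedge w=1$. In the latter, a pair contributes with $u=x$ if $x>0$, with $u=-1-x$ if $x<-1$, and not at all otherwise. In either case $u(u+1)=x(x+1)$.

Group the pairs in threes, as $(v,w)$, $(w,-v-w)$ and $(-v-w,v)$. Label the three vectors of a group so that $|v_1|\le|v_2|\le|v_3|$, and put $\eta=(|v_1||v_2|)^{-2}$. For given $v_1$, the possible $v_2$ are spaced $|v_1|$ apart on two lines. Thus

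$$\sum\eta\le C\sum_v|v|^{-4}<\infty,\qquad\sum(|v_1||v_2||v_3|)^{-1}\le C\sum_v|v|^{-3}<\infty. \tag{3.10}$$

The finitely many groups with $\eta>\frac14$ contribute $O(1)$ to each sum, and we discard them.

For the pair beginning with $v_i$, and with $\{i,j,k\}=\{1,2,3\}$,

$$|v_i|^3x(x+1)=-\langle v_i,v_j\rangle\langle v_i,v_k\rangle/|v_i| .$$

The three vectors are the sides of a triangle, and the squared sine of each of its angles is at most $\eta$. The angle opposite $v_3$ is therefore obtuse, so that $\langle v_1,v_2\rangle>0$ and the other two inner products are negative. Consequently the displayed quantity is positive for $i=1,2$ and negative for $i=3$. In each case its modulus is $|v_1||v_2||v_3|\{1+O(\eta)\}$. By (3.10) and the bound $\phi(r)\le r/2$, both sums converge absolutely, which justifies the grouping.

Since $0\le r\phi'(r)\le\frac12$, the contribution of the group to $2S(T)$ is

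$$\phi\{T/(|v_1||v_2||v_3|)\}+O(\eta). \tag{3.11}$$

In (3.9) only $i=1,2$ contribute, with $u_i=\langle v_1,v_2\rangle/|v_i|^2$. Here $u_1u_2=1-\eta$, so $\chi(u_1)+\chi(u_2)=1+O(\eta)$. The contribution is again (3.11), and the lemma follows from (3.10). □

For $\sigma=\operatorname{Re}s>1$ and $m\in\mathbb Z$, define

$$G_m(s)=\sum_v|v|^{-2s}e^{2\pi im\kappa_v}.$$

Then $G_0(s)=Z_\Lambda(2s)/\zeta(2s)$. In $\sigma>\frac12$ its only singularity is a simple pole at $s=1$, with residue $6/\pi$. The elementary estimate $\#\{v\in\Lambda:|v|\le r\}=\pi r^2+O(r)$ shows that, away from this pole, $G_0(s)=O(|s|)$ for $\sigma\ge\frac12+\varepsilon$.

**LEMMA 3.3.** *Let $m\ne0$ and $0<\varepsilon<\frac12$. Then $G_m$ extends holomorphically to $\sigma>\frac12$, and*

$$|G_m(s)|\le C|s|\,|m|^{(1-\varepsilon)/2}\qquad\text{for }\tfrac12+\varepsilon\le\sigma\le\tfrac32 .$$

PROOF. Regard vectors as complex numbers. If $v\wedge w=1$ then $w/v=x+i|v|^{-2}$. These ratios form the orbit of a point $z_0$ of the upper half-plane $\mathbb H$ under $\Gamma=PSL_2(\mathbb Z)$. The pairs $\pm v$ correspond to the cosets $\gamma\in\Gamma_\infty\backslash\Gamma$, where $\Gamma_\infty$ is the group of integer translations. Write $\gamma z=x_\gamma+iy_\gamma$, and for $\sigma>1$ put

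$$Q(z,s)=\sum_{\gamma\in\Gamma_\infty\backslash\Gamma}y_\gamma^s\,\exp(2\pi imx_\gamma-2\pi|m|y_\gamma).$$

This function is bounded in $z$, and unfolding shows that it has mean zero on $\Gamma\backslash\mathbb H$.

Let $b=\sigma+\frac12(1-\varepsilon)$, so that $1+\frac12\varepsilon\le b\le2$ in the stated strip. We use two standard facts; see Iwaniec (2002).

* The sum of $y_\gamma^b$ over the nonidentity cosets is bounded on the standard fundamental domain, uniformly for such $b$.
* The self-adjoint operator $\Delta=-y^2(\partial_x^2+\partial_y^2)$, on the functions of mean zero in $L^2(\Gamma\backslash\mathbb H)$, has spectrum in $[\frac14,\infty)$.

Since $1-e^{-u}\le u^{(1-\varepsilon)/2}$, the series for $G_m(s)-2Q(z_0,s)$ converges in the strip and is bounded by $C|m|^{(1-\varepsilon)/2}$. It remains to treat $Q(z_0,s)$.

Termwise differentiation gives

$$\{\Delta-s(1-s)\}\,Q(\cdot,s)=h_s,\qquad h_s=4\pi|m|s\,Q(\cdot,s+1).$$

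Apply $e^{-u}\le u^{-(1+\varepsilon)/2}$ to the nonidentity terms of $h_s$, and note that $|m|y^{\sigma+1}e^{-2\pi|m|y}\le C$ for $y\ge\sqrt3/2$. We obtain

$$\sup|h_s|\le C|s|\,|m|^{(1-\varepsilon)/2}$$

throughout the strip. Moreover $h_s$ has mean zero and is holomorphic in $s$. For real $r$,

$$|\tfrac14+r^2-s(1-s)|=|s-\tfrac12-ir|\,|s-\tfrac12+ir|\ge|s|/C .$$

Hence $Q(\cdot,s)=\{\Delta-s(1-s)\}^{-1}h_s$ provides the continuation, and

$$\|Q\|_2\le C|m|^{(1-\varepsilon)/2},\qquad\|\Delta Q\|_2\le C|s|^2|m|^{(1-\varepsilon)/2}.$$

The interior elliptic estimate on a disc of radius $r\le1$ about $z_0$ gives

$$|Q(z_0,s)|\le C(r^{-1}\|Q\|_2+r\|\Delta Q\|_2).$$

The same estimate shows that evaluation at $z_0$ preserves holomorphy. Taking $r=\min(1,|s|^{-1})$ completes the proof. □

We can now finish the proof of the theorem. For $0<\operatorname{Re}a<1$,

$$\int_0^\infty\phi(r)\,r^{-a-1}\,dr=\frac1{a(1-a^2)} .$$

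Put $k_a(u)=\chi(u)\{u(u+1)\}^{-a}$ and $\bar k_a(\kappa)=\sum_{j\in\mathbb Z}k_a(\kappa+j)$. By Lemma 3.2 and Mellin inversion,

$$S(T)=\frac1{2\pi i}\int_{\operatorname{Re}a=5/6}\frac{T^a\,\Psi(a)}{a(1-a^2)}\,da+O(1), \tag{3.12}$$

where

$$\Psi(a)=\frac12\sum_v|v|^{-3a}\{\bar k_a(\kappa_v)+\bar k_a(-\kappa_v)\}.$$

This series converges absolutely, and is bounded, on the line of integration. If $b_m(a)$ are the Fourier coefficients of $\bar k_a$, then

$$\Psi(a)=b_0(a)\,G_0(3a/2)+\frac12\sum_{m\ne0}b_m(a)\{G_m(3a/2)+G_{-m}(3a/2)\}. \tag{3.13}$$

Consider the strip $\frac13+\varepsilon\le\operatorname{Re}a\le\frac56$, with $\varepsilon$ small. There the series $\sum_jk_a'(\kappa+j)$ converges, is holomorphic in $a$, and is $O(|a|)$. So each $b_m$ with $m\ne0$ continues holomorphically, and $\sum m^2|b_m(a)|^2\le C|a|^2$. By Lemma 3.3 and the Cauchy–Schwarz inequality, the sum over $m\ne0$ in (3.13) is holomorphic in the strip and is $O(|a|^2)$.

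For the remaining coefficient,

$$b_0(a)=\int_{1/2}^2k_a(u)\,du+\int_2^\infty u^{-2a}\{(1+u^{-1})^{-a}-1\}\,du+\frac{2^{1-2a}}{2a-1}.$$

Thus $b_0$ has a simple pole at $a=\frac12$ with residue $\frac12$, and is $O(|a|)$ away from it. The measure $\{u(u+1)\}^{-2/3}du$ is invariant under $u\mapsto1/u$, so $b_0(\frac23)=\frac12B(\frac13,\frac13)$.

It follows that the only possible poles of $\Psi$ in the strip are at $\frac23$ and $\frac12$, with residues

$$\frac2\pi\,B(\tfrac13,\tfrac13)\qquad\text{and}\qquad\frac{Z_\Lambda(3/2)}{2\,\zeta(3/2)} .$$

The function $(a-\frac12)(a-\frac23)(a+1)^{-2}\Psi(a)$ is holomorphic and $O(|a|^2)$ in the strip, and is bounded on its right edge. By the Phragmén–Lindelöf principle it is $O(|a|^{2-\varepsilon'})$ for $\operatorname{Re}a\ge\frac13+2\varepsilon$, with some $\varepsilon'>0$. We may therefore move the contour in (3.12) to $\operatorname{Re}a=\frac13+2\varepsilon$, where the integral converges absolutely. For $T\ge1$ this gives

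$$S(T)=\frac{27}{5\pi}\,B(\tfrac13,\tfrac13)\,T^{2/3}+\frac{4Z_\Lambda(3/2)}{3\,\zeta(3/2)}\,T^{1/2}+O(T^{1/3+2\varepsilon}).$$

Substitution into (3.8) yields (2.2). □

### PROOF OF THEOREM 2.2.

Let $\mathscr D=n^{p+1}D_{n,p}=\int_{\partial P}\operatorname{dist}(z,\partial K)^p\,|dz|$, and let $\mathscr D_v$ be the part contributed by $v$-steps. By Lemma 3.1(i),

$$E'(\mathscr D_v)\le\begin{cases}Cn^{1/2}|v|^{-p-1/2},&\nu_v\ge1,\\ C(|v|^2/n)^{p-1},&\nu_v<1.\end{cases} \tag{3.14}$$

In the second case only attached vectors contribute. By (3.7) and the count following it, those attached to a given $w$ contribute at most $Cn^{1/2}|w|^{-p-1/2}$ in all.

Fix $H\ge1$ and $\tau\in(0,1)$. For primitive $w$ with $|w|\le H$, let $\mathscr D(w,\tau)$ be the contribution of the $w$-steps, together with those $v$-steps for which

$$|v\wedge w|=1,\qquad\langle v,w\rangle>0,\qquad|v|>\tau n^{1/2}. \tag{3.15}$$

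For large $n$ these families of steps are disjoint. Any other contributing vector $v$ is of one of three kinds:

* $\nu_v\ge1$ and $|v|>H$;
* $v$ is attached to some $w$ with $|w|>H$;
* $v$ is attached to some $w$ with $|w|\le H$, and $|v|\le\tau n^{1/2}$.

Since $p>3/2$, (3.14) gives

$$\limsup_{n\to\infty}n^{-1/2}E\Big|\mathscr D-\sum_{|w|\le H}\mathscr D(w,\tau)\Big|\le C(H^{3/2-p}+H^2\tau^{2p-1}). \tag{3.16}$$

Now fix $w$ and $R$. Use the coordinates $(X,Y)$ belonging to $w$, and put $t=\nu_w^{-1/2}X$, noting that $\nu_w$ is a constant multiple of $n$. A vector satisfying (3.15) makes an angle at most $C(\tau n^{1/2})^{-1}$ with $w$. Hence all steps counted in $\mathscr D(w,\tau)$ lie in a bounded range of $t$. In particular $n^{-1/2}\mathscr D(w,\tau)$ is bounded by a constant depending on $H$ and $\tau$.

On bounded ranges of $t$, (3.3) shows that $\partial K$ converges to the parabola $Y=t^2$. The rows meeting $K$ have heights $U+j$ for $j=0,1,\dots$, where $U$ is uniform on $(0,1)$. The spacing of vertices within a row tends to zero. Fix $U$. Then the two extreme black vertices of row $j$ converge to $(\pm\sqrt{U+j},\,U+j)$, uniformly in the horizontal position of the grid.

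For fixed $j$ and large $n$, the line through the rightmost black vertices of rows $j$ and $j+1$ cuts from $K$ a cap that meets no other row. So this line supports $P$, and the same holds on the left. In the relevant range, $\partial P$ therefore consists of the black segment of row 0 and the segments joining extreme black vertices of consecutive rows. Each of the latter is a single $v$-step with $|v\wedge w|=1$ and $\langle v,w\rangle>0$. In the limit its horizontal length, in the variable $t$, is

$$l_j=\sqrt{U+j+1}-\sqrt{U+j}.$$

Euclidean slopes in this range are $O(n^{-1/2})$. Thus distance to $\partial K$ is asymptotic to vertical distance, and arc length to horizontal length. Over a chord of $Y=t^2$ of horizontal length $l$, the integral of the $p$th power of vertical distance is $B(p+1,p+1)\,l^{2p+1}$. Restoring Euclidean units multiplies this by

$$|w|^{1-p}\nu_w^{1/2}=(2n\rho_w)^{1/2}|w|^{-p-1/2}.$$

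Consequently, for almost every $U$,

$$n^{-1/2}\mathscr D(w,\tau)\to(2\rho_w)^{1/2}|w|^{-p-1/2}B(p+1,p+1)\Big\{(2\sqrt U)^{2p+1}+2\sum_j l_j^{2p+1}\Big\},$$

where the sum is over those $j\ge0$ with $(2\rho_w/|w|)^{1/2}\,l_j>\tau$. By bounded convergence we may take expectations. As $\tau\downarrow0$, the expectation of the expression in braces increases to

$$\frac{4^{p+1}}{2p+3}+2\int_0^\infty(\sqrt{y+1}-\sqrt y)^{2p+1}\,dy=\frac4{2p+3}\Big(4^p+\frac1{2p-1}\Big).$$

The integral is evaluated by the substitution $l=\sqrt{y+1}-\sqrt y$.

Finally, $E(\rho_w^{1/2})=J_{1/2}/(2\pi)$, and the sum of $|w|^{-p-1/2}$ over primitive $w$ is $Z_\Lambda(p+\frac12)/\zeta(p+\frac12)$. The theorem follows from (3.16) on letting $n\to\infty$, then $\tau\to0$, and then $H\to\infty$. □
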